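\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sat}{Sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\title{An exact dwell-time limit for proximal observers of harmonic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how frequent impulsive measurement noise can be before it defeats every proximal observer. For each order $n\geq 2$ we consider a marginally stable single-output system whose modes are harmonics of one frequency. An estimator is called resilient if its error obeys a stability bound which is independent of the size of the impulses, uniform in the initial time, and valid for some positive level of dense noise. We show that no proximal observer is resilient when impulses can occur $n$ samples apart. This holds for every convex loss and for all weights bounded above and below, whether they are scheduled in advance or selected online from the signs of a fixed number of recent innovations. The obstruction is topological, and it extends to any observer with bounded corrections and a fading memory of saturated innovations. The limit is exact, since the $\ell_1$ observer with constant weights is resilient when the impulses are at least $n+1$ samples apart. On the same system a sliding-window decoder needs a spacing of only $3$ samples, whatever the order.
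\end{abstract}

\section{Introduction}
A secure state estimator must remain accurate when some of its measurements are replaced by arbitrary values. Bako, Nadri, Andrieu and Zhang \cite{BNAZ} proposed the \emph{proximal observers} for this task. These correct each prediction by one proximal step on a convex loss of the output residual, and the designer is free to choose the loss and two sequences of weights. It is proved in \cite{BNAZ}, under suitable conditions, that the error vanishes when there is no noise, and that it stays bounded under arbitrary measurement noise when the system is exponentially stable.

Neither result makes use of the sparsity of the attack. Sparsity enters in the simulations of \cite{BNAZ}, where a system with eigenvalues on the unit circle is observed through impulses separated by a minimum \emph{dwell time}. That paper ends by asking how the parameters should be selected online, and by calling for a stability guarantee which does not depend on the extreme values of the noise. We determine, for one family of systems, exactly which dwell times admit such a guarantee.

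Three groups of earlier works bear on this question. The first concerns estimation from a block of data. Conditions for correcting sparse attacks are given in \cite{Fawzi,Kircher}, and a local error bound for a moving horizon scheme in \cite{Yao}. The second group concerns recursive estimators which saturate the innovation \cite{Alessandri,YangBoyd}. For a static parameter, sign-based recursions converge under a null-space condition on the corrupted sensors \cite{Ganesh,Roy}. When every measurement is attacked, a linear observer guarded by a residual detector requires a stable system \cite{Stafstrom}.

The third group, which is the closest mathematically, concerns the breakdown of batch regression estimators. Breakdown points inversely proportional to the dimension are known for generalized M-estimators with corrupted regressors \cite{Maronna}, and M-estimators at fixed designs are treated in \cite{Mizera}. Benyamini, Kro\'o and Pinkus \cite{BKP} studied how small a set can be and still carry half of the $L^1$ norm of a function in a given subspace. For trigonometric polynomials of large degree $k$, Malykhin and Ryutin \cite{Malykhin} proved that the answer is a fraction $1/(2k+2)$ of the period. This is the breakdown point of one estimator, the batch $L^1$ fit. It leaves open whether a recursive observer can do better by varying the size and direction of its gain, in which case it need not minimize any fixed criterion.

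We prove that it cannot. For the harmonic system of order $n$ defined in Section~\ref{sec:problem}, the results are as follows.
\begin{itemize}
\item At dwell time $n$, no proximal observer with bounded weights, scheduled or selected from recent signs, is resilient (Lemma~\ref{lem:dichotomy} and Theorem~\ref{thm:main}). The attack uses a process noise of arbitrarily small amplitude. For general schedules it also chooses the initial time.
\item If the weights are scheduled and satisfy the Lyapunov-type assumption of \cite{BNAZ}, the impulses alone suffice, from time zero (Theorem~\ref{thm:noisefree}).
\item At dwell time $n+1$, constant weights and any of the five robust losses of \cite{BNAZ} give a resilient observer (Theorem~\ref{thm:positive}).
\end{itemize}
An unrestricted estimator is resilient at dwell time $3$ (Proposition~\ref{prop:decoder}), so the cost of the proximal structure grows without bound with $n$. We also show that, for weakly damped systems, the order of the robustness bound of \cite{BNAZ} cannot be improved at dwell time $n$ (Corollary~\ref{cor:damped}).

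\subsection{Outline of the paper}
Section~\ref{sec:problem} defines resilience and the harmonic systems. Section~\ref{sec:limits} proves the two impossibility theorems and the matching guarantee. Section~\ref{sec:special} treats weakly damped systems, general orthogonal systems and an example. An averaging lemma is proved in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|z\|_Q^2=z^\top Qz$, and $\B$ for the closed unit ball of $\R^n$. We set $\sign(0)=1$ and $r_+=\max(r,0)$, and $\Sat$ is the projection of $\R$ onto $[-1,1]$. An \emph{arc} is a closed, possibly empty, arc of $\R/\pi\Z$. For real $\theta$, the statement $\theta\in\cI$ is understood modulo $\pi$. A set of integers is \emph{$\tau$-separated} if any two of its elements differ by at least $\tau$.

\subsection{Mathematical preliminaries}\label{sec:prelim}
Let $g:\R^n\to\R$ be convex, let $Q\succ0$, and let $z^+$ minimize $\frac12\|z-z^-\|_Q^2+g(z)$. Then $Q(z^--z^+)\in\partial g(z^+)$, which gives the standard inequality
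\begin{equation}\label{eq:three}
\|z^+-\bar z\|_Q^2\leq\|z^--\bar z\|_Q^2+2\big(g(\bar z)-g(z^+)\big)\qquad\forall\bar z\in\R^n.
\end{equation}

For $k\geq1$, let $\cT_k$ be the real span of the functions $\cos j\theta$ and $\sin j\theta$ with $0\leq j\leq k-1$ and $j\equiv k-1\pmod 2$. It has dimension $k$, and $\cT_k\subset\cT_{k+2}$. If $p\in\cT_k\setminus\{0\}$, then $e^{\mathrm i(k-1)\theta}p(\theta)$ is a polynomial of degree at most $k-1$ in $e^{2\mathrm i\theta}$. Hence $p$ has at most $k-1$ zeros modulo $\pi$. Since $p(\theta+\pi)=(-1)^{k-1}p(\theta)$, the number of its sign changes modulo $\pi$ has the parity of $k-1$. Finally, a product of $m$ factors $\sin(\theta-\vartheta_j)$ belongs to $\cT_{m+1}$.

\section{Resilient state estimation problem}\label{sec:problem}
The systems studied here have one output and take the form
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+\nu_t+\zeta_t,
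\end{equation}
with $x_t\in\R^n$. A known input would cancel from all the error equations and is omitted. The noises $w_t$ and $\nu_t$ are dense and small, while $\zeta_t$ is arbitrary in size. We say that $\{\zeta_t\}$ has \emph{dwell time $\tau$} if $\{t:\zeta_t\neq0\}$ is $\tau$-separated.

An estimator starts at a time $t_0\geq0$ from some $\hat x_{t_0}$ and computes $\hat x_t$ from $y_{t_0+1},\ldots,y_t$. Its error is $e_t=\hat x_t-x_t$ and its innovation is $r_t=y_t-c^\top A\hat x_{t-1}$.

\begin{definition}[Resilience]\label{def:resilient}
An estimator is \emph{$\tau$-resilient} if there exist $\delta>0$, $R\geq0$ and a class $\mathcal{KL}$ function $\beta$ such that
$$\|e_t\|\leq\beta(\|e_{t_0}\|,t-t_0)+R\qquad\forall t\geq t_0,$$
for every $t_0$, all initial conditions, all noises with $\|w_t\|\leq\delta$ and $|\nu_t|\leq\delta$, and every $\{\zeta_t\}$ with dwell time $\tau$.
\end{definition}

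\noindent\textbf{Problem.} Find the smallest $\tau$ for which some choice of loss and weights makes a proximal observer $\tau$-resilient.

\medskip
We solve this problem for the following systems. Let $n\geq2$. Let $U(\theta)\in\R^{n\times n}$ be block diagonal, with one planar rotation of angle $j\theta$ for each positive $j\in\{n-1,n-3,\ldots\}$, and with a further scalar block equal to $1$ if $n$ is odd. Let $c$ have entries $(1,0)$ in each planar block and $1$ in the scalar block. The \emph{harmonic system of order $n$} is \eqref{eq:system} with this $c$ and
\begin{equation}\label{eq:harmonic}
A=U(\omega),\qquad\frac{\pi}{n+1}<\omega<\frac{\pi}{n},\qquad\frac{\omega}{\pi}\notin\mathbb Q.
\end{equation}
For $n=2k+1$ it generates the samples of a periodic signal with a mean value and $k$ harmonics. We put
$$\theta_t=t\omega,\qquad p_z(\theta)=c^\top U(\theta)z.$$
The matrix $A$ is orthogonal, $c^\top A^tz=p_z(\theta_t)$, and $z\mapsto p_z$ is a linear bijection from $\R^n$ onto $\cT_n$ with $|p_z(\theta)|\leq\|c\|\|z\|$.

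\begin{lem}\label{lem:basic}
The harmonic system has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $L\geq n$ there is $c_L>0$ such that $\sum_{t\in S}|c^\top A^te|\geq c_L\|e\|$ for all $e$, whenever $S$ consists of at least $n$ out of $L$ consecutive integers.
\item If $\cI$ is an arc of length less than $\omega$, then $\{t:\theta_t\in\cI\}$ is $n$-separated.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The points $\theta_t$ are distinct modulo $\pi$, and a nonzero $p_e$ vanishes at no more than $n-1$ of them. The sum is therefore a norm of $e$. Translating $S$ amounts to replacing $e$ by some $A^ke$, which has the same length, and there are finitely many sets $S$ up to translation.

(b) For $1\leq j\leq n-1$ we have $\omega\leq j\omega<\pi-\omega$. Thus $\theta_t$ and $\theta_{t+j}$ are at distance at least $\omega$ modulo $\pi$.
\end{proof}

As a benchmark, we record what an unrestricted estimator can do. The argument is the usual one for sparse error correction, as in \cite{Fawzi}.

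\begin{prop}\label{prop:decoder}
The harmonic system admits a $3$-resilient estimator and no $2$-resilient estimator.
\end{prop}
\begin{proof}
For $t<t_0+3n$, set $\hat x_t=A\hat x_{t-1}$. Afterwards, let $\hat x_t$ be a vector $z$ which minimizes $\max_{k\in S}|y_k-c^\top A^{k-t}z|$ jointly over $z$ and over the sets $S$ made of $2n$ of the last $3n$ times. At most $n$ of these $3n$ times carry an impulse. Taking $z=x_t$ therefore shows that the minimum is at most $\delta'=(1+3n\|c\|)\delta$. The minimizing set contains at least $n$ times without impulse, and at these times $|c^\top A^{k-t}e_t|\leq2\delta'$. Lemma~\ref{lem:basic}(a) gives $\|e_t\|\leq2n\delta'/c_{3n}$, so the estimator is $3$-resilient.

For the second claim, let $y_t=0$ for even $t$ and $y_t=c^\top A^tx$ for odd $t$. Both trajectories $x_t=0$ and $x_t=A^tx$ explain these data with dwell time $2$. Resilience would give $\|x\|\leq2R$ for every $x$.
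\end{proof}

\section{Limits of proximal observers}\label{sec:limits}
For system \eqref{eq:system}, the proximal observer of \cite{BNAZ} is
\begin{equation}\label{eq:prox}
\hat x_t=\argmin_{z\in\R^n}\Big[\frac12\big\|W_t^{-1}(z-A\hat x_{t-1})\big\|^2+\psi\big(\lambda_t(y_t-c^\top z)\big)\Big],
\end{equation}
where $\lambda_t$ is the scalar weight written $V_t^{-1}$ in \cite{BNAZ}. With one output, \eqref{eq:prox} coincides with its component-wise relaxation.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The loss $\psi:\R\to\R_+$ is convex, $\psi(0)=0$, and $\psi(r)\to\infty$ as $|r|\to\infty$.
\item\label{A2} The matrices $W_t$ are symmetric, and there are positive constants such that $a_wI\preceq W_t\preceq b_wI$ and $\underline\lambda\leq\lambda_t\leq\bar\lambda$.
\item\label{A3} $e^\top(A^\top W_t^{-2}A-W_{t-1}^{-2})e\leq2\psi(\lambda_{t-1}c^\top e)$ for all $t\geq1$ and $e\in\R^n$.
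\end{enumerate}
These are the first three assumptions of \cite{BNAZ}, except that \ref{A1} has been weakened to admit Vapnik's loss. Assumption~\ref{A3} is needed only in Theorem~\ref{thm:noisefree}. The \emph{slopes} of $\psi$ are $\sigma_\pm=\lim_{r\to+\infty}\psi(\pm r)/r\in(0,\infty]$. If $\bar\sigma=\max(\sigma_+,\sigma_-)$ is finite, it is a Lipschitz constant of $\psi$.

We call the weights \emph{scheduled} if they depend on $t$ only. We call them \emph{sign-driven} if, for some fixed $N$ and all $t\geq t_0+N$, they are functions of $t$ and of $\sign r_t,\ldots,\sign r_{t-N+1}$. Scheduled weights are a special case.

\subsection{Saturating observers}
The main theorem uses only two features of \eqref{eq:prox}. Write any estimator as $\hat x_t=A\hat x_{t-1}+\Delta_t$.

\begin{definition}[Saturating observer]\label{def:saturating}
An estimator is \emph{saturating} if the following conditions hold, with constants and maps common to all its runs.
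\begin{enumerate}[label=(S\arabic*)]
\item There is $K>0$ such that $\|\Delta_t\|\leq K$.
\item For every $\varepsilon>0$ there exist $N\geq1$, $\varrho>0$ and maps $\Gamma_t:\{-1,1\}^N\to\R^n$ such that
$$\big\|\Delta_t-\Gamma_t(\sign r_t,\ldots,\sign r_{t-N+1})\big\|\leq\varepsilon$$
whenever $t\geq t_0+N$ and $|r_t|,\ldots,|r_{t-N+1}|\geq\varrho$.
\end{enumerate}
It is \emph{stationary} if, for every $\varepsilon$, the maps $\Gamma_t$ can be taken independent of $t$.
\end{definition}

The maps $\Gamma_t$ need not be linear, odd or monotone, and they may depend on $t$ in any way.

\begin{lem}\label{lem:dichotomy}
Consider \eqref{eq:prox} with sign-driven weights, under \ref{A1}--\ref{A2}. If $\bar\sigma=\infty$, a single impulse can make the error arbitrarily large, so the observer is not $\tau$-resilient for any $\tau$. If $\bar\sigma<\infty$, the observer is saturating. It is then also stationary if the weights are scheduled and convergent.
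\end{lem}
\begin{proof}
The optimality condition for \eqref{eq:prox} is
\begin{equation}\label{eq:opt}
\Delta_t=\lambda_th_tW_t^2c,\qquad h_t\in\partial\psi\big(\lambda_t(r_t-c^\top\Delta_t)\big).
\end{equation}
Suppose that $\sigma_+=\infty$, the case $\sigma_-=\infty$ being symmetric. Take $e_{t_0}=0$, no dense noise and $t=t_0+1$, so that $r_t=\zeta_t$ and $e_t=\Delta_t$. If $\Delta_t$ stayed bounded as $\zeta_t\to+\infty$, the inclusion in \eqref{eq:opt} would give $h_t\to\infty$. This contradicts $\|\Delta_t\|\geq\underline\lambda a_w^2\|c\||h_t|$.

If $\bar\sigma<\infty$, then $|h_t|\leq\bar\sigma$, and (S1) holds with $K=\bar\lambda\bar\sigma b_w^2\|c\|$. The inclusion in \eqref{eq:opt} now shows that $h_t\to\pm\sigma_\pm$ as $r_t\to\pm\infty$, uniformly over the admissible weights. Hence (S2) holds with $\Gamma_t=\pm\sigma_\pm\lambda_tW_t^2c$ for $\sign r_t=\pm1$. Convergent weights can be replaced by their limits in $\Gamma_t$ if $N$ is large, because (S2) concerns only times $t\geq N$.
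\end{proof}

\begin{rem}
Definition~\ref{def:saturating} also covers clipped Kalman updates $\Delta_t=L_t\Sat(r_t/\varrho)$ with a bounded gain schedule, such as the single-step filter of \cite{YangBoyd}. It covers corrections produced by an exponentially stable linear filter of any order which starts at rest and is driven by $\Sat(r_t/\varrho)$. By the proof above, it covers \eqref{eq:prox} with a nonconvex $C^1$ loss whose derivative has finite limits at $\pm\infty$.
\end{rem}

\subsection{A topological obstruction}
When the error is large, an unattacked saturating observer sees, up to a global sign, only a pattern $\sign p_z$ with $\|z\|=1$. We extend this family of patterns from the sphere to the whole ball, using only patterns that an attacker can produce by acting on one short arc. For $z\in\B$, define
\begin{equation}\label{eq:qz}
q_z(\theta)=p_z(\theta)+(1-\|z\|)\cos\big((n+1)\theta\big),\qquad s_z(\theta)=\sign q_z(\theta).
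\end{equation}
Note that $q_z\in\cT_{n+2}\setminus\{0\}$ for every $z\in\B$.

\begin{lem}\label{lem:topology}
\begin{enumerate}[label=(\alph*)]
\item For every $z\in\B$ there exist a unit vector $d(z)$ and an arc $\cI(z)$ of length at most $\pi/(n+1)$ such that, wherever $q_z\neq0$,
$$s_z=\sign p_{d(z)}\ \text{ outside }\cI(z),\qquad s_z=-\sign p_{d(z)}\ \text{ on }\cI(z).$$
For $\|z\|=1$ we take $d(z)=z$ and $\cI(z)=\emptyset$.
\item For every continuous $F:\B\to\R^n$ there exist $z\in\B$ and $\kappa\geq0$ such that $F(z)=\kappa\,d(z)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The case $\|z\|=1$ is clear, so let $\|z\|<1$. Let $\vartheta_1,\ldots,\vartheta_m$ be the sign changes of $q_z$ modulo $\pi$. By Section~\ref{sec:prelim}, $m\leq n+1$ and $m\equiv n-1\pmod2$.

If $m\leq n-1$, the product $p=\prod_j\sin(\theta-\vartheta_j)$ belongs to $\cT_n$ and $pq_z$ does not change sign. We take $\cI(z)=\emptyset$.

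If $m=n+1$, the points $\vartheta_j$ cut $\R/\pi\Z$ into $n+1$ arcs. Let $\cI(z)$ be a shortest one, and form the product $p$ over the $n-1$ points other than its endpoints. Then $p\in\cT_n$, and the $\pi$-periodic function $pq_z$ changes sign exactly at the endpoints of $\cI(z)$.

In both cases we take for $p_{d(z)}$ the normalized multiple of $p$ which has the sign of $q_z$ outside $\cI(z)$.

(b) By Brouwer's theorem, the map which sends $z$ to the projection of $z+F(z)$ onto $\B$ has a fixed point $z$. If $\|z+F(z)\|\leq1$, then $F(z)=0$ and we take $\kappa=0$. Otherwise $\|z\|=1$ and $F(z)=(\|z+F(z)\|-1)z$, a positive multiple of $d(z)=z$.
\end{proof}

The idea of annihilating $n$ functionals with a sign function having few sign changes is that of the Hobby--Rice theorem \cite{HobbyRice}. Lemma~\ref{lem:topology} dispenses with linearity and oddness by allowing the alternative of an outward vector, which serves the attacker equally well.

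\subsection{Divergence at dwell time $n$}
\begin{thm}\label{thm:main}
Consider the harmonic system of order $n$, a saturating observer, and any $\delta>0$. There is a number $\rho_0$ with the following property. For every $T\in\mathbb N$ there exist an initial time $t_0$, an initial error of norm $\rho_0$, a process noise with $\|w_t\|\leq\delta$, and impulses with dwell time $n$ such that, with $\nu_t=0$,
\begin{equation}\label{eq:growth}
\|e_t\|\geq\frac{\delta}{4}(t-t_0),\qquad t_0\leq t\leq t_0+T.
\end{equation}
In particular, the observer is not $n$-resilient. If it is stationary, one can take $t_0=0$ and $T=\infty$.
\end{thm}
\begin{proof}
We work in the coordinates $z_t=A^{-t}e_t$ and put $\eta_t=-A^{-t}w_{t-1}$. These changes preserve norms, and
\begin{equation}\label{eq:rotating}
z_t=z_{t-1}+\eta_t+A^{-t}\Delta_t,\qquad r_t=\zeta_t-p_{z_{t-1}+\eta_t}(\theta_t).
\end{equation}

\emph{Step 1: choice of the pattern.}
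Apply (S2) with $\varepsilon=\delta/8$ to obtain $N$, $\varrho$ and $\Gamma_t$. After projecting the values of $\Gamma_t$ onto $K\B$, we may assume that they lie in $K\B$. Then $\xi_t=(\theta_t,A^{-t}\Gamma_t)$ belongs to $(\R/2\pi\Z)\times\mathcal G$, where $\mathcal G$ is the compact set of maps from $\{-1,1\}^N$ to $K\B$. Let $\mu$ be the probability measure which Lemma~\ref{lem:average} associates with $\{\xi_t\}$. For $z\in\B$ define
$$f_z(\theta,G)=G\big(-s_z(\theta),-s_z(\theta-\omega),\ldots,-s_z(\theta-(N-1)\omega)\big),\qquad F(z)=\int f_z\,\mathrm d\mu.$$
Thus $F(z)$ is the mean of the nominal corrections $A^{-t}\Gamma_t$ when the innovations follow the pattern $-s_z$.

If $z'\to z$, then $s_{z'}(\theta)\to s_z(\theta)$ except at the finitely many zeros of $q_z$. Since $\theta$ is uniformly distributed under $\mu$, dominated convergence shows that $F$ is continuous. Let $z^\star$ and $\kappa\geq0$ be given by Lemma~\ref{lem:topology}(b), and abbreviate
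$$s=s_{z^\star},\quad f=f_{z^\star},\quad d=d(z^\star),\quad\cI=\cI(z^\star),\qquad\text{so that}\quad\int f\,\mathrm d\mu=\kappa d.$$

\emph{Step 2: choice of the constants.}
Choose $0<\gamma<\max|p_d|$ so small that the set
$$Z=\{\theta:|p_d(\theta)|\leq\gamma\}\cup\{\theta:q_{z^\star}(\theta)=0\}$$
occupies a fraction at most $\delta/(16KN)$ of the circle. The boundary of $Z$ is finite. Define
$$b(\theta)=\frac\delta8+2K\sum_{j=0}^{N-1}\mathbf 1_Z(\theta-j\omega),\qquad\text{so that}\quad\int b\,\mathrm d\mu\leq\frac\delta4.$$
Lemma~\ref{lem:average}, applied to the pair $(f,b)$, gives a nondecreasing sequence $E_m=o(m)$ with the following property. For each $T$ there is $t_0$ such that, for $1\leq j\leq m\leq T$,
\begin{equation}\label{eq:averages}
\|S_m\|\leq E_m,\qquad\sum_{i=j}^mb(\theta_{t_0+i})\leq(m-j+1)\frac\delta4+2E_m,
\end{equation}
where $S_m=\sum_{i=1}^m\big(f(\xi_{t_0+i})-\kappa d\big)$ and $S_0=0$. Put $H_m=3E_m+2KN+2\delta$. As $H_m=o(m)$, we can choose $\rho_0$, independently of $T$, so that
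\begin{equation}\label{eq:rho0}
\gamma\Big(\rho_0+\frac{\delta m}2\Big)\geq\|c\|H_m+\varrho,\qquad\rho_0+\frac{\delta m}4\geq H_m\qquad\forall m\geq0.
\end{equation}

\emph{Step 3: the attack.}
Fix $T$ and the corresponding $t_0$, and start from $z_{t_0}=\rho_0d$. Put
$$\rho_m=\rho_0+\Big(\kappa+\frac\delta2\Big)m,\qquad\chi_m=z_{t_0+m}-\rho_md-S_m,$$
so that $\chi_0=0$. Let $\Pi$ be the projection onto $(\delta/2)\B$. At time $t=t_0+m$, $m\geq1$, we apply the process noise
$$\eta_t=\frac\delta2d-\Pi(\chi_{m-1}),$$
whose norm is at most $\delta$. If $\theta_t\in\cI$, we choose $\zeta_t$ so that $r_t=-\varrho\,s(\theta_t)$. Otherwise we set $\zeta_t=0$. The length of $\cI$ is at most $\pi/(n+1)<\omega$, so the impulses have dwell time $n$ by Lemma~\ref{lem:basic}(b). From \eqref{eq:rotating} we obtain
\begin{equation}\label{eq:chi}
\chi_m=\chi_{m-1}-\Pi(\chi_{m-1})+\big(A^{-t}\Delta_t-f(\xi_t)\big).
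\end{equation}

\emph{Step 4: the error follows the direction $d$.}
We prove by induction that
\begin{equation}\label{eq:claim}
\|z_{t_0+m}-\rho_md\|\leq H_m-\delta,\qquad0\leq m\leq T.
\end{equation}
This is clear for $m=0$. Assume it for all indices less than $m$, and let $t=t_0+i$ with $1\leq i\leq m$. We first check that
\begin{equation}\label{eq:signs}
\theta_t\notin Z\quad\Longrightarrow\quad|r_t|\geq\varrho\ \text{ and }\ \sign r_t=-s(\theta_t).
\end{equation}
For $\theta_t\in\cI$ this holds by construction. For $\theta_t\notin\cI$, equation \eqref{eq:rotating} and the induction hypothesis give
$$|r_t+\rho_{i-1}p_d(\theta_t)|\leq\|c\|H_{i-1}.$$
If also $\theta_t\notin Z$, then $\rho_{i-1}|p_d(\theta_t)|\geq\|c\|H_{i-1}+\varrho$ by \eqref{eq:rho0}, and $\sign p_d(\theta_t)=s(\theta_t)$ by Lemma~\ref{lem:topology}(a). This proves \eqref{eq:signs}.

If $i\geq N$ and none of $\theta_t,\ldots,\theta_{t-N+1}$ lies in $Z$, then (S2) and \eqref{eq:signs} give $\|A^{-t}\Delta_t-f(\xi_t)\|\leq\delta/8$. In every case this norm is at most $2K$. It is therefore at most
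$$b_i=b(\theta_{t_0+i})+2K\,\mathbf 1_{\{i<N\}}.$$
By \eqref{eq:chi}, $\|\chi_i\|\leq(\|\chi_{i-1}\|-\delta/2)_++b_i$ for $1\leq i\leq m$. Iterating and using \eqref{eq:averages}, we find
$$\|\chi_m\|\leq\max_{1\leq j\leq m}\Big[\sum_{i=j}^mb_i-(m-j)\frac\delta2\Big]\leq\frac\delta4+2E_m+2KN.$$
Together with $\|S_m\|\leq E_m$, this gives \eqref{eq:claim} at index $m$.

Now \eqref{eq:claim} and \eqref{eq:rho0} yield $\|e_{t_0+m}\|\geq\rho_m-H_m\geq\delta m/4$, which is \eqref{eq:growth}. Resilience at noise level $\delta$ would imply $\delta T/4\leq\beta(\rho_0,0)+R$ for every $T$, which is impossible.

For a stationary observer, $\xi_t=(\theta_t,U(-\theta_t)\Gamma)$ is a continuous function of $\theta_t$. We then take for $\mu$ the image of the uniform measure under this function. Weyl's equidistribution theorem gives \eqref{eq:averages} with $t_0=0$ for all $m$, and the same proof applies with $T=\infty$.
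\end{proof}

\begin{rem}
The bounds on $\omega$ in \eqref{eq:harmonic} serve in this proof only to convert the length of $\cI$ into a dwell time. For any irrational $\omega/\pi$, estimate \eqref{eq:growth} holds with impulses confined to a set of times of asymptotic density at most $1/(n+1)$.
\end{rem}

\subsection{Failure without dense noise}
Under Assumption~\ref{A3}, the attacker needs neither the process noise nor the choice of the initial time. It is enough to report the output of a false trajectory during one arc of each cycle.

\begin{thm}\label{thm:noisefree}
Consider the harmonic system of order $n$ with $w_t=0$, $\nu_t=0$ and $t_0=0$. Let the observer \eqref{eq:prox} have scheduled weights and satisfy \ref{A1}--\ref{A3}, with $\bar\sigma<\infty$. There exist $\kappa_1,M_0>0$ such that, for each $M\geq M_0$, some sequence $\{\zeta_t\}$ with dwell time $n$ and $|\zeta_t|\leq M$ gives
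$$\limsup_{t\to\infty}\|e_t\|\geq\kappa_1M$$
for every initial error, including $e_0=0$.
\end{thm}
\begin{proof}
Let $d$ and $\cI$ be given by Lemma~\ref{lem:topology}(a) at $z=0$, and put $C_0=1/\max|p_d|$ and $p=C_0p_d$. The Fourier series of $s_0=\sign\cos((n+1)\theta)$ contains only odd multiples of the frequency $n+1$, so $s_0$ is orthogonal to $p$. This means that $\int_{\cI}|p|=\int_{\cI^c}|p|$ on $\R/\pi\Z$. Enlarging $\cI$ slightly, we obtain an arc $\cJ$ of length less than $\omega$ such that
\begin{equation}\label{eq:mass}
\int_{\cJ}|p|>\int_{\cJ^c}|p|.
\end{equation}
For $\phi\in[0,\pi)$ and $\varsigma=\pm1$, let $\bar z=\varsigma MC_0U(-\phi)d$, so that $p_{\bar z}(\theta)=\varsigma Mp(\theta-\phi)$. Set $\zeta_t=p_{\bar z}(\theta_t)$ if $\theta_t-\phi\in\cJ$, and $\zeta_t=0$ otherwise. This sequence is bounded by $M$ and has dwell time $n$ by Lemma~\ref{lem:basic}(b). Define
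$$g_t(z)=\psi\big(\lambda_t(\zeta_t-p_z(\theta_t))\big),\qquad X_t=g_t(0)-g_t(\bar z).$$
Then $X_t=\psi(\lambda_tp_{\bar z}(\theta_t))$ if $\theta_t-\phi\in\cJ$, and $X_t=-\psi(-\lambda_tp_{\bar z}(\theta_t))$ otherwise.

We select $(\phi,\varsigma)$ by averaging. Let $\bar\psi$ be the even part of $\psi$. The mean of $X_t$ over uniformly distributed $(\phi,\varsigma)$ is $\Psi(\lambda_tM)$, where
$$\Psi(u)=\frac1\pi\int_{\cJ}\bar\psi(u|p|)-\frac1\pi\int_{\cJ^c}\bar\psi(u|p|).$$
By dominated convergence and \eqref{eq:mass}, $\Psi(u)/u$ has a positive limit as $u\to\infty$. Hence there are $\kappa_0,M_0>0$ such that $\Psi(\lambda_tM)\geq\kappa_0M$ for all $t$ and $M\geq M_0$. Since $|X_t|\leq\bar\sigma\bar\lambda M$, the reverse Fatou lemma provides a pair $(\phi,\varsigma)$ for which
\begin{equation}\label{eq:X}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TX_t\geq\kappa_0M.
\end{equation}

In \ref{A3}, the left side is quadratic in $e$ and the right side grows at most linearly. It follows that $A^\top W_t^{-2}A\preceq W_{t-1}^{-2}$, so the matrices $Q_t=(A^t)^\top W_t^{-2}A^t$ are nonincreasing. The vector $z_t=A^{-t}e_t$ minimizes $\frac12\|z-z_{t-1}\|_{Q_t}^2+g_t(z)$. Summing \eqref{eq:three} therefore gives
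\begin{equation}\label{eq:regret}
2\sum_{t=1}^T\big(g_t(z_t)-g_t(\bar z)\big)\leq\|z_0-\bar z\|_{Q_0}^2.
\end{equation}
Each $g_t$ has Lipschitz constant $\ell=\bar\sigma\bar\lambda\|c\|$, so $X_t\leq g_t(z_t)-g_t(\bar z)+\ell\|e_t\|$. Combining this with \eqref{eq:X} and \eqref{eq:regret} proves the claim with $\kappa_1=\kappa_0/\ell$.
\end{proof}

\subsection{Resilience at dwell time $n+1$}
We now restrict \eqref{eq:prox} to the \emph{basic observer}, for which $W_t=I$, $\lambda_t=\lambda>0$, and $\psi$ satisfies \ref{A1} with $\sigma_+=\sigma_-=\sigma<\infty$. This includes the absolute value, Lasso-type, Huber, log-abs and Vapnik observers simulated in \cite{BNAZ}. The next lemma combines the Lyapunov function of \cite{BNAZ} with a null-space condition of the kind used in \cite{Fawzi,Kircher,Ganesh}.

\begin{lem}\label{lem:sufficient}
Let $\|A\|\leq1$. Suppose that there exist $N\geq1$ and $b>0$ such that
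\begin{equation}\label{eq:nsp}
\sum_{t\in\{1,\ldots,N\}\setminus S}|c^\top A^te|-\sum_{t\in S}|c^\top A^te|\geq b\|e\|
\end{equation}
for all $e\in\R^n$ and all $\tau$-separated $S\subset\{1,\ldots,N\}$. Then the basic observer is $\tau$-resilient. More precisely, there are $\delta,\kappa,R>0$, depending only on $N$, $b$, $\lambda$, $\psi$ and $\|c\|$, such that under the conditions of Definition~\ref{def:resilient}
\begin{equation}\label{eq:linear}
\|e_t\|\leq\big(\|e_{t_0}\|-\kappa(t-t_0)\big)_++R.
\end{equation}
\end{lem}
\begin{proof}
Take $\epsilon=b/(4N\|c\|)$ and $\delta=\min\{1,\lambda\sigma b/(4N)\}$. Below, $C$ denotes constants which depend only on the listed quantities. We have $(1-\epsilon)\sigma|r|-C\leq\psi(r)\leq\sigma|r|$. By \eqref{eq:opt}, $\|e_t-Ae_{t-1}\|\leq1+\lambda\sigma\|c\|$. Hence, for any $k\geq t_0$,
\begin{equation}\label{eq:block}
\|e_{k+j}-A^je_k\|\leq C,\qquad0\leq j\leq N.
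\end{equation}
The error $e_t$ minimizes $\frac12\|e-Ae_{t-1}+w_{t-1}\|^2+g_t(e)$, where now $g_t(e)=\psi(\lambda(\nu_t+\zeta_t-c^\top e))$. For $k<t\leq k+N$, inequality \eqref{eq:three} with $\bar z=0$ gives
$$\|e_t\|^2\leq\|e_{t-1}\|^2+2\delta\|e_k\|+2\big(g_t(0)-g_t(e_t)\big)+C.$$
Whatever the value of $\zeta_t$, we have $g_t(0)-g_t(e_t)\leq\lambda\sigma|c^\top e_t|$. If $\zeta_t=0$, we have $g_t(0)-g_t(e_t)\leq-(1-\epsilon)\lambda\sigma|c^\top e_t|+C$. Summing over the block and using \eqref{eq:block} and \eqref{eq:nsp}, we get
\begin{align*}
\|e_{k+N}\|^2&\leq\|e_k\|^2-2\big[\lambda\sigma(b-\epsilon N\|c\|)-N\delta\big]\|e_k\|+C\\
&\leq\|e_k\|^2-\lambda\sigma b\|e_k\|+C.
\end{align*}
So $\|e_{k+N}\|\leq\|e_k\|-\lambda\sigma b/4$ whenever $\|e_k\|\geq2C/(\lambda\sigma b)$. By \eqref{eq:block}, the norm increases by at most a constant within any block. This proves \eqref{eq:linear} with $\kappa=\lambda\sigma b/(4N)$. Finally, $(r-\kappa m)_+$ is bounded by the $\mathcal{KL}$ function $r\exp(-\kappa m/r)$.
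\end{proof}

\begin{thm}\label{thm:positive}
For the harmonic system of order $n$, the basic observer is $(n+1)$-resilient and satisfies \eqref{eq:linear}.
\end{thm}
\begin{proof}
We verify \eqref{eq:nsp}. The eigenvalues of $A$ are $e^{\mathrm i(n-1-2j)\omega}$ for $0\leq j\leq n-1$. By the $q$-binomial theorem,
$$\det(XI-A)=\sum_{k=0}^n(-1)^k\alpha_kX^{n-k},\qquad\alpha_k=\prod_{j=1}^k\frac{\sin((n+1-j)\omega)}{\sin(j\omega)}=\alpha_{n-k},$$
with $\alpha_0=\alpha_n=1$. Put $\epsilon=(n+1)\omega-\pi$, which lies in $(0,\omega)$ by \eqref{eq:harmonic}. The $j$-th factor equals $\sin(j\omega-\epsilon)/\sin(j\omega)$. For $j\leq n/2$ we have $0<j\omega-\epsilon<j\omega<\pi/2$, so this factor lies in $(0,1)$. By symmetry, there is $\bar\alpha<1$ such that $0<\alpha_k\leq\bar\alpha$ for $0<k<n$.

Write $Y_t=|c^\top A^te|$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:CH}
Y_t\leq\bar\alpha(Y_{t+1}+\cdots+Y_{t+n-1})+Y_{t+n}.
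\end{equation}
Let $S\subset\{1,\ldots,N\}$ be $(n+1)$-separated. The sets $\{t+1,\ldots,t+n\}$, $t\in S$, are pairwise disjoint and do not meet $S$, and at most $n$ of their elements exceed $N$. Summing \eqref{eq:CH} over $S$ shows that the left side of \eqref{eq:nsp} is at least
$$(1-\bar\alpha)\sum_{t\in S'}Y_t-n\|c\|\|e\|,\qquad S'=\{1,\ldots,N\}\setminus\big(S\cup(S+n)\big).$$
Any $2n+2$ consecutive integers of $\{1,\ldots,N\}$ contain at most two elements of $S$ and two of $S+n$. They therefore contain at least $2n-2\geq n$ elements of $S'$. By Lemma~\ref{lem:basic}(a), \eqref{eq:nsp} holds with
$$b=(1-\bar\alpha)\,c_{2n+2}\Big\lfloor\frac N{2n+2}\Big\rfloor-n\|c\|,$$
which is positive for large $N$.
\end{proof}

Lemma~\ref{lem:dichotomy} and Theorems~\ref{thm:main} and~\ref{thm:positive} together solve the problem of Section~\ref{sec:problem}.

\begin{cor}[Exact limit]\label{cor:exact}
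For the harmonic system of order $n$, a $\tau$-resilient proximal observer with sign-driven weights satisfying \ref{A1}--\ref{A2} exists if and only if $\tau\geq n+1$. The same equivalence holds for saturating observers.
\end{cor}

\section{Some consequences and special cases}\label{sec:special}

\subsection{Weakly damped systems}
Replace the matrix $A$ of the harmonic system by $aA$, with $0<a<1$, in both the system and the observer. The robustness bound of \cite[Section~3.5]{BNAZ} is then of order $1/(1-a)$, and it holds even if every measurement is corrupted. One might expect sparse impulses to have a much smaller effect. Let $\mathcal E_\tau(a)$ be the supremum of $\limsup_t\|e_t\|$ over the impulses with dwell time $\tau$, for a fixed basic observer with $e_0=0$ and no dense noise.

\begin{cor}\label{cor:damped}
As $a\uparrow1$, both $\mathcal E_1(a)$ and $\mathcal E_n(a)$ are of exact order $1/(1-a)$, whereas $\mathcal E_{n+1}(a)$ remains bounded.
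\end{cor}
\begin{proof}
From $\|e_t\|\leq a\|e_{t-1}\|+\lambda\sigma\|c\|$ we get $\mathcal E_n(a)\leq\mathcal E_1(a)\leq\lambda\sigma\|c\|/(1-a)$.

For the lower bound we use the impulses and notation of Theorem~\ref{thm:noisefree}. The vector $z_t=A^{-t}e_t$ now minimizes $\frac12\|z-az_{t-1}\|^2+g_t(z)$. By convexity,
$$\|az_{t-1}-\bar z\|^2\leq\|z_{t-1}-\bar z\|^2+(1-a)\|\bar z\|^2.$$
Hence \eqref{eq:regret} holds with the additional term $T(1-a)C_0^2M^2$ on its right side, and
$$\ell\limsup_{t\to\infty}\|e_t\|\geq\kappa_0M-\tfrac12(1-a)C_0^2M^2.$$
The choice $M=\kappa_0/(C_0^2(1-a))$, which exceeds $M_0$ for $a$ near $1$, gives $\mathcal E_n(a)\geq\kappa_0^2/(2\ell C_0^2(1-a))$.

Finally, let $N$ and $b$ be as in the proof of Theorem~\ref{thm:positive}. By continuity, \eqref{eq:nsp} holds for $aA$ with the constant $b/2$ when $a$ is near $1$. Lemma~\ref{lem:sufficient} then bounds $\mathcal E_{n+1}(a)$ independently of $a$.
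\end{proof}

\subsection{General orthogonal systems}
No other orthogonal system requires a dwell time of larger order in $n$. The proof is a Nikolskii-type estimate of the kind used in \cite{BKP}.

\begin{prop}\label{prop:general}
If $A\in\R^{n\times n}$ is orthogonal and $(A,c^\top)$ is observable, then the basic observer is $(2n+1)$-resilient.
\end{prop}
\begin{proof}
Write $c^\top A^te=\sum_j\gamma_j(e)u_j^t$, where the $u_j$ are the distinct eigenvalues of $A$. By observability, $\|e\|_*=\sum_j|\gamma_j(e)|$ is a norm, and $Y_t=|c^\top A^te|\leq\|e\|_*$. Choose $j$ with $|\gamma_j(e)|\geq\|e\|_*/n$, multiply the expansion by $u_j^{-t}$, and sum over $t$. The other modes give bounded geometric sums, so $\sum_{t=1}^NY_t\geq(N/n-C)\|e\|_*$ with $C$ independent of $N$ and $e$. A $(2n+1)$-separated subset of $\{1,\ldots,N\}$ has at most $N/(2n+1)+1$ elements. The left side of \eqref{eq:nsp} is thus at least
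$$\Big(\frac Nn-\frac{2N}{2n+1}-C-2\Big)\|e\|_*,$$
and Lemma~\ref{lem:sufficient} applies for large $N$.
\end{proof}

\subsection{A third-order example}
Take $n=3$ and $\omega=0.9$, so that the output is a constant plus a sinusoid of frequency $1.8$. In the proof of Theorem~\ref{thm:noisefree} we may take $\cI=[-\pi/8,\pi/8]$, $\cJ=[-0.44,0.44]$, and $p$ proportional to $\cos2\theta+1/\sqrt2$. With constant weights and an even loss, equidistribution shows that every pair $(\phi,\varsigma)$ satisfies \eqref{eq:X}. Hence the impulses
$$\zeta_t=\begin{cases}M\big(\cos(1.8t)+1/\sqrt2\big)&\text{if }\operatorname{dist}(0.9t,\pi\Z)\leq0.44,\\0&\text{otherwise}\end{cases}$$
force an error at least proportional to $M$, for large $M$, on each of the five observers of \cite{BNAZ} with $W_t=I$. These impulses have dwell time $3$, so the decoder of Proposition~\ref{prop:decoder} removes them exactly in the absence of dense noise. At dwell time $4$, inequality \eqref{eq:CH} with $\bar\alpha=1+2\cos1.8\approx0.55$ makes all five observers resilient.

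\section{Conclusion}
On the harmonic system of order $n$, the smallest dwell time that a proximal observer with bounded, sign-driven weights can tolerate is $n+1$. The $\ell_1$ observer with constant weights already attains it. An estimator which tolerates more frequent impulses must leave the class of Definition~\ref{def:saturating}, for instance by comparing the magnitudes of large innovations. Our lower bounds therefore do not address dynamic saturation levels \cite{Alessandri} or the two-stage detection scheme tested in \cite{BNAZ}. We also leave open whether a schedule violating \ref{A3} can tolerate dwell time $n$ when the process noise is exactly zero, or when the bound is not required to be uniform in the initial time.

\appendix
\section{Averaging an arbitrary schedule}
A bounded schedule need not have time averages. The following lemma finds arbitrarily long intervals on which it behaves as if it did, with an error term that does not depend on the interval. We use two standard facts \cite{Walters}. A continuous map of a compact metric space into itself has an ergodic invariant probability measure. For such a measure, the time averages of an integrable function converge almost everywhere to its integral (Birkhoff's theorem).

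\begin{lem}\label{lem:average}
Let $\mathcal G$ be a compact metric space, let $\omega/\pi$ be irrational, and let $\xi_t=(t\omega,G_t)$ be a sequence in $\mathcal X=(\R/2\pi\Z)\times\mathcal G$. There is a probability measure $\mu$ on $\mathcal X$, with uniform first marginal, which has the following property. Let $f:\mathcal X\to\R^k$ be bounded, Borel, and continuous at every $(\theta,G)$ with $\theta$ outside a finite set. Then there is a nondecreasing sequence $E_m=o(m)$ such that, for every $T$, some $t_0\geq0$ satisfies
$$\Big\|\sum_{i=1}^mf(\xi_{t_0+i})-m\int f\,\mathrm d\mu\Big\|\leq E_m,\qquad0\leq m\leq T.$$
\end{lem}
\begin{proof}
Let $\Omega$ be the closure, in the product topology, of the set of sequences $(\xi_{t+i})_{i\geq1}$, $t\geq0$. It is compact and metrizable, and the shift maps it continuously into itself. Let $\mathbb P$ be an ergodic shift-invariant probability measure on $\Omega$, and let $\mu$ be the common law of the coordinates. Along every sequence of $\Omega$ the angle advances by $\omega$ at each step. The first marginal of $\mu$ is thus invariant under an irrational rotation, and so it is uniform.

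Now let $f$ be given. For $\mathbb P$-almost every $\xi^\star\in\Omega$, each $\xi_i^\star$ is a continuity point of $f$, and $m^{-1}\sum_{i=1}^mf(\xi_i^\star)\to\int f\,\mathrm d\mu$. Fix such a sequence and put
$$E_m=1+\max_{0\leq j\leq m}\Big\|\sum_{i=1}^jf(\xi_i^\star)-j\int f\,\mathrm d\mu\Big\|=o(m).$$
By the definition of $\Omega$, for each $T\geq1$ there is $t_0$ such that $\|f(\xi_{t_0+i})-f(\xi_i^\star)\|\leq1/T$ for $1\leq i\leq T$. The triangle inequality completes the proof.
\end{proof}

\end{document}
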